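\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}

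\title{Dimension-free Wasserstein bounds for diffusion models\\ without regularity of the score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that concentration of measure is enough for a diffusion model to reach a fixed per-coordinate Wasserstein accuracy in a number of steps independent of the dimension. If the target on $\R^d$ satisfies Talagrand's inequality with constant $\kappa$, a two-step variant of DDPM with $N$ score evaluations achieves $\W_2^2=\cO(\kappa d\log^2N/N+\kappa\eps^2)$. Here $\eps$ is the $L^2$ score error at the points the sampler queries. The target may be singular, and no Lipschitz bound is assumed for the true or the learned score. The dimension can be replaced by a rate--distortion quantity, which extends the bound to Hilbert spaces.

The result follows from an estimate valid for every target with a finite second moment: the output is Wasserstein-close to a reweighting of the target whose relative entropy is $\cO(d\log^2N/N+\eps^2)$. The proof uses a potential function in which the loss from freezing the drift is cancelled by the gain from updating it.
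\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} generates data by reversing a noising process, and its cost is the number of times it evaluates a learned score. Practical samplers use tens or hundreds of evaluations in dimensions of a million or more. They are judged by errors per coordinate, which suggests asking for
\begin{equation}\label{eq:goal}
\W_2(\hat\pi,\pi)\le\eta\sqrt d,
\end{equation}
where $\pi$ is the target and $\hat\pi$ is the law of the output. For which targets can \eqref{eq:goal} be reached in a number of steps that does not depend on $d$?

Wang and Wang \cite{ww} proved that this is possible for Gaussian tail targets, which are perturbations of a Gaussian by a potential with bounded first and second derivatives. Their aim was a dimension-free Wasserstein theory covering regular targets, singular targets and infinite dimension. Their method, like the other direct Wasserstein analyses we know, needs a global bound on the Jacobian of the score, and the error is exponential in that bound. For general targets of bounded support it gives an exponential number of steps.

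\textbf{In this work} we remove the regularity requirement altogether. Talagrand's transport inequality for the target suffices for \eqref{eq:goal}, and the number of steps is nearly linear in its constant (Theorem~\ref{thm:w2}). This covers every log-Sobolev measure and every Lipschitz image of a Gaussian, however singular. For an arbitrary target, the same number of steps produces a sample close to a mild reweighting of the target (Theorem~\ref{thm:all}). If the data are a mixture of concentrated classes, for instance, the sampler reproduces the classes, and the only substantial error it can make is in their proportions.

\begin{table}[t]
\caption{Number of score evaluations for $\W_2\le\eta\sqrt d$, unless another guarantee is indicated. Coordinates have unit scale, and constants that are not displayed are held fixed. The rows use different models of score error; see Remark~\ref{rmk:scope}.}
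\label{tab:complexity}
\centering\small
\begin{tabular}{@{}p{5.3cm}p{5.2cm}p{3.9cm}@{}}
\toprule
Target & Complexity & Result\\
\midrule
Gaussian tail & $\tilde\cO(1/\eta)$ & \cite{ww}\\
Weakly log-concave, with regularity & $\tilde\cO(1/\eta)$ & \cite{koike,steph}\\
Bounded support & exponential in $d$ & \cite{ww}\\
Finite second moment & $\tilde\cO(\sqrt d)$, in TV to a smoothed target & \cite{settling}\\
Bounded support plus noise & at least $\tilde\Omega(\sqrt d)$ & \cite{xp}\\
\midrule
Talagrand constant $\kappa$ & $\tilde\cO(\kappa/\eta^2)$ & This work: Thm.~\ref{thm:w2}\\
Finite second moment & $\tilde\cO(1/\eta^2)$, up to a reweighting of entropy $\eta^2d$ & This work: Thm.~\ref{thm:all}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work} ~

\underline{Wasserstein bounds.}
Convergence in $\W_2$ is known for strongly log-concave targets \cite{gnz}, weakly log-concave targets \cite{so} and Gaussian tail targets \cite{ww}. Koike \cite{koike} and St\'ephanovitch \cite{steph} obtain the order $\sqrt d/N$, up to logarithms, under hypotheses that control the Jacobian of the score. The intrinsic-dimension bound of \cite{intrinsic} also carries a stability factor. See \cite{survey} for a survey and Table~\ref{tab:complexity} for a comparison.

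\underline{Bounds for arbitrary targets.}
Girsanov's theorem bounds the \emph{forward} divergence $\KL(\text{truth}\,\|\,\text{sampler})$ by $\tilde\cO(d/N)$ for every early-stopped target \cite{benton,conforti}. When $N\ll d$ this says little, since the sampler could be wrong except on an event of probability $e^{-d/N}$. High-accuracy samplers \cite{ccdr,gcs} have costs that are polynomial in $d$ for general data at unit scale per coordinate. The worst-case complexity is now known to be $\tilde\Theta(\sqrt d)$ \cite{xp,settling,wz}. Talagrand's inequality calls for the \emph{reverse} divergence $\KL(\text{sampler}\,\|\,\text{truth})$. Its discretization error is an expectation under the sampler's law, where the martingale identities behind the forward bound fail. The reverse bounds of \cite{llt,wy} assume Lipschitz scores.

\underline{Tools.}
We work in the coordinates of stochastic localization \cite{eldan,montanari} and use F\"ollmer's entropy bound \cite{lehec}. Our update has the form of the two-step solvers used in practice \cite{dpm} and of optimistic gradient methods \cite{popov}. The inequality used at each update is the ascent property of mean shift \cite{meanshift}. A Poisson clock is used in \cite{continuized} to make a continuous-time Lyapunov argument exact. To our knowledge, the cancellation obtained by combining these ideas is new, as are its consequences.

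\medskip
\textbf{Our main contributions are the following.}
\begin{itemize}
\item We bound the reverse relative entropy of a discretized diffusion sampler for every target with a finite second moment (Theorems~\ref{thm:entropy} and~\ref{thm:all}). A version holds for DDPM on a fixed grid with randomized noise variances (Theorem~\ref{thm:grid}).
\item We prove a dimension-free Wasserstein complexity bound under Talagrand's inequality alone (Theorem~\ref{thm:w2}). It adapts to intrinsic dimension and extends to Hilbert spaces (Appendix~\ref{app:inf}).
\item We apply the estimate to mixtures, to targets of bounded support including discrete ones, and to Bayesian inverse problems with Lipschitz forward maps.
\end{itemize}

\section{Preliminaries}

\subsection{Background and Setting}

\begin{assumption}\label{ass:moment}
The target $\pi$ is a probability measure on $\R^d$ with a finite second moment.
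\end{assumption}
We write $\bar x$ for its mean and $\Var(\pi)=\int|x-\bar x|^2d\pi$. For $s>0$ and $y\in\R^d$, let
\[
\Phi(s,y)=\log\int e^{\ip yx-\frac s2|x|^2}\pi(dx),\qquad
\pi_{s,y}(dx)=e^{\ip yx-\frac s2|x|^2-\Phi(s,y)}\pi(dx).
\]
Let $P_s$ be the joint law of $(X,\,sX+\sqrt s\,g)$, where $X\sim\pi$ and $g\sim\N(0,I_d)$ are independent. Then $\pi_{s,y}$ is the conditional law of the first component given that the second equals $y$. Its mean $m(s,y)$ is the \emph{denoiser}, and we put $v(s,y)=\Var(\pi_{s,y})$.

The denoiser is the score in other units. Let $p_u$ be the density at time $u$ of the forward process $dX_u=-\frac12X_u\,du+dB_u$, $X_0\sim\pi$, and let $s=1/(e^u-1)$. Tweedie's formula gives
\[
m(s,se^{u/2}x)=e^{u/2}\big(x+(1-e^{-u})\nabla\log p_u(x)\big).
\]
A learned score $s_\theta$ defines a learned denoiser $\hat m$ by the same formula, and at corresponding points
\begin{equation}\label{eq:dictionary}
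|\hat m-m|^2\,|ds|=|s_\theta-\nabla\log p_u|^2\,du.
\end{equation}
In these coordinates the backward process is $dY_t=m(t,Y_t)\,dt+dB_t$, $Y_0=0$. Its Euler scheme is DDPM:
\begin{equation}\label{eq:ddpm}
z_{k+1}=z_k+(s_{k+1}-s_k)\,\hat m(s_k,z_k)+\sqrt{s_{k+1}-s_k}\,g_k .
\end{equation}
The scheme of \cite{ww} has the same conditional mean and a slightly different variance.

\paragraph{Time discretization}
Fix a horizon $T$ and a continuous, nondecreasing, piecewise linear function $\tau:[0,T]\to(0,\infty)$, called the \emph{look-ahead}. Let $t_1<t_2<\cdots$ be a Poisson process on $[0,T]$ with intensity
\begin{equation}\label{eq:rate}
\lambda(t)=\frac{1+\tau'(t)}{\tau(t)},
\end{equation}
independent of the Brownian motion $B$. Start from $Y_0=0$ and a deterministic estimate $a_0$ of $\bar x$, which we count as one query. The sampler is
\begin{equation}\label{eq:scheme}
dY_t=a_t\,dt+dB_t,\qquad
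a_{t_k}=\hat m\big(t_k+\tau(t_k),\;Y_{t_k}+\tau(t_k)\,a_{t_k-}\big),
\end{equation}
with $a$ constant between the Poisson times. The output is $\hat X=a_T$, and $\hat\pi$ is its law.

Each query is thus made at the point that the current drift predicts a time $\tau$ ahead. The scheme is simulated exactly, with one query per step. If $(s_k,z_k)$ is the $k$-th query and $\hat m_k$ the answer, with $\hat m_0=a_0$, then for $k\ge1$
\[
z_{k+1}=z_k+(s_{k+1}-s_k)\hat m_k+\tau(t_k)(\hat m_k-\hat m_{k-1})+\sqrt{t_{k+1}-t_k}\,g_k ,
\]
which is a two-step version of \eqref{eq:ddpm}.

The \emph{standard schedule} with scale $\sigma>0$ and step $h\in(0,1/2]$ is
\begin{equation}\label{eq:schedule}
\tau(t)=h\max\{t,\sigma^{-2}\},\qquad T=\frac1{h\sigma^2}.
\end{equation}
Put $\ell=\log(e/h)$. The expected number of queries is $N=1+\int_0^T\lambda=\ell(1+1/h)$, and therefore
\begin{equation}\label{eq:N}
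h\ell\le \frac{2\log^2(eN)}N .
\end{equation}

\paragraph{General Notations}
The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. We write $\KL(\mu\|\pi)=\int\log\frac{d\mu}{d\pi}\,d\mu$, and $I(\cdot\,;\cdot)$ for mutual information. The vectors $g,g_0,g_1,\dots$ are independent standard Gaussians.

\subsection{Foundational Ideas based on a Look-Ahead Potential}\label{sec:idea}

We need only two facts about $\Phi$. Differentiation under the integral gives
\begin{equation}\label{eq:derivatives}
\nabla\Phi=m,\qquad \Delta\Phi=v,\qquad \partial_s\Phi=-\tfrac12(v+|m|^2).
\end{equation}
This is the viscous Hamilton--Jacobi equation of \cite{ww} in the present coordinates. Jensen's inequality under $\pi_{s,y}$ gives, with $m$ and $v$ evaluated at $(s,y)$,
\begin{equation}\label{eq:jensen}
\Phi(s',y')-\Phi(s,y)\ge\ip{y'-y}{m}-\tfrac{s'-s}2\,(v+|m|^2).
\end{equation}
Our potential treats the current drift $a$ as an additional observation of precision $w\geq0$:
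\begin{equation}\label{eq:psi}
\Psi(t,w,y,a)=\log\int e^{\ip yx-\frac t2|x|^2-\frac w2|x-a|^2}\pi(dx)
=\Phi(t+w,y+wa)-\frac w2|a|^2 .
\end{equation}
To see its use, take an exact denoiser and a constant $w=\tau$. While the drift is frozen, $\frac12\int|a|^2-\Psi$ increases on average at rate $\frac12|m-a|^2$. This is the term that a Lipschitz bound would normally control. By \eqref{eq:jensen}, replacing $a$ with $m$ decreases the same quantity by at least $\frac\tau2|m-a|^2$. Updates arrive at rate $1/\tau$, so the two effects cancel, and $|m-a|$ never has to be estimated.

\section{Results}

Section~\ref{sec:entropy} gives the estimate that replaces the Lipschitz bound, and Section~\ref{sec:main} gives the convergence theorems. Sections~\ref{sec:bounded} and~\ref{sec:bayes} contain applications. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Reverse Entropy Bound}\label{sec:entropy}

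As in \cite{gnz,so}, the score error is measured where the sampler evaluates the score.

\begin{assumption}\label{ass:error}
The queries $(s_k,z_k)$ of \eqref{eq:scheme} satisfy
\[
\tau(0)|a_0-\bar x|^2+\E\sum_{k\ge1}\tau(t_k)\,|\hat m(s_k,z_k)-m(s_k,z_k)|^2\le\eps^2 .
\]
The map $\hat m$ is measurable and grows at most linearly in $y$, locally uniformly in $s>0$.
\end{assumption}
The growth condition only ensures integrability. Its constant enters no bound, and the true denoiser satisfies it. By \eqref{eq:dictionary} and \eqref{eq:rate}, $\eps^2$ has the units of the time-integrated squared score error. A constant error per coordinate is allowed: on the standard schedule, if $|a_0-\bar x|^2\le\eta^2\sigma^2d$ and $|\hat m-m|^2\le\eta^2d/(s+\sigma^{-2})$, one can take $\eps^2=2\ell\eta^2d$.

Along \eqref{eq:scheme}, define
\[
s(t)=t+\tau(t),\qquad z(t)=Y_t+\tau(t)a_t,\qquad
\cE(t)=\frac12\E\int_0^t|a_u|^2du-\E\Psi(t,\tau(t),Y_t,a_t).
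\]
For the analysis only, let $\tilde X_t$ have law $\pi_{s(t),z(t)}$ conditionally on the run up to time $t$.

\begin{theorem}\label{thm:entropy}
Under Assumptions~\ref{ass:moment} and~\ref{ass:error}, for $0<t\le T$,
\begin{gather}
\KL\big(\Law(\tilde X_t,Y_t)\,\big\|\,P_t\big)+\frac{\tau(t)}2\E|\tilde X_t-a_t|^2\le\cE(t),\label{eq:lower}\\
\cE(t)\le\frac{\tau(0)}2\Var(\pi)+\frac12\int_0^t\tau'(u)\,\E v(s(u),z(u))\,du+\frac{\eps^2}2 .\label{eq:upper}
\end{gather}
\end{theorem}
For constant $\tau$, the reverse relative entropy is therefore at most $\frac\tau2\Var(\pi)+\frac12\eps^2$, for every target and every horizon.

\subsection{Main Convergence Theorems}\label{sec:main}

Throughout, we write
\[
\cB=4h\ell\,d+2\eps^2\le\frac{8d\log^2(eN)}{N}+2\eps^2 .
\]

\begin{theorem}[Arbitrary targets]\label{thm:all}
Suppose Assumptions~\ref{ass:moment} and~\ref{ass:error} hold, and run \eqref{eq:scheme} with the standard schedule. Then $\mu=\Law(\tilde X_T)$ satisfies
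\begin{equation}\label{eq:all}
\KL(\mu\|\pi)+\frac1{2\sigma^2}\E|\hat X-\tilde X_T|^2\le
\frac{2h\Var(\pi)}{\sigma^2}+4hd\log\frac1h+2\eps^2 .
\end{equation}
In particular, if $\Var(\pi)\le\sigma^2d$, then
\begin{equation}\label{eq:allB}
\KL(\mu\|\pi)+\frac1{2\sigma^2}\W_2^2(\hat\pi,\mu)\le\cB .
\end{equation}
\end{theorem}

Talagrand's inequality says precisely that a reweighting of small entropy cannot move the measure far.

\begin{assumption}[Talagrand's inequality]\label{ass:T2}
For every law $\mu$, $\;\W_2^2(\mu,\pi)\le2\kappa\KL(\mu\|\pi)$.
\end{assumption}
The standard Gaussian satisfies it with $\kappa=1$ \cite{talagrand}, and it follows from a log-Sobolev inequality \cite{ov}. It therefore holds for log-Lipschitz perturbations of a Gaussian, with a dimension-free constant \cite{bp}. These include the Gaussian tail targets of \cite{ww}. An $L$-Lipschitz map into a space of any dimension preserves the inequality, with constant $L^2\kappa$ \cite{dgw}. It thus holds for the law produced by any Lipschitz generator from Gaussian noise.

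\begin{theorem}[Dimension-free Wasserstein bound]\label{thm:w2}
Suppose Assumptions~\ref{ass:moment}, \ref{ass:error} and~\ref{ass:T2} hold, and use the standard schedule with $\sigma^2=\kappa$. Then
\[
\W_2^2(\hat\pi,\pi)\le4\kappa\cB\le\frac{32\,\kappa\,d\,\log^2(eN)}{N}+8\kappa\eps^2 .
\]
Consequently, for $\eta\in(0,1/2]$ and $\eps\le\eta\sqrt d/4$, the accuracy $\W_2(\hat\pi,\pi)\le\eta\sqrt{\kappa d}$ is reached with
\[
N=\cO\big(\eta^{-2}\log^2(1/\eta)\big)
\]
expected score evaluations. The implied constant is universal.
\end{theorem}
The budget can be made deterministic at the cost of a factor $2$ in both $N$ and the bound (Remark~\ref{rmk:clock}).

\begin{remark}
Assumption~\ref{ass:T2} gives no dimension-free Lipschitz bound on the score. The law of $\sqrt d\,(\cos\phi,\sin\phi,0,\dots,0)$ with $\phi\sim\N(0,1/d)$ has $\kappa=1$. At $y=(-2\sqrt d,0,\dots,0)$ and any $s$, the posterior density of $\phi$ is proportional to $e^{-d(\phi^2/2+2\cos\phi)}$. It concentrates equally at the two nonzero roots of $\phi=2\sin\phi$. Hence $\nabla m$, which is the posterior covariance, has norm of order $d$ there.
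\end{remark}

For targets that are not concentrated, Theorem~\ref{thm:all} still limits the errors the sampler can make.

\begin{corollary}\label{cor:mixture}
In the setting of Theorem~\ref{thm:all}, let $\Var(\pi)\le\sigma^2d$.
\begin{enumerate}
\item[(i)] If $\pi(S)\ge1-e^{-cd}$ with $c>0$, then for every $r>0$,
\[
\PP\big(\operatorname{dist}(\hat X,S)>r\sigma\sqrt d\big)\le\frac{\cB+1}{cd}+\frac{2\cB}{r^2d}.
\]
\item[(ii)] If $\pi=\sum_jp_j\pi_j$ is a countable mixture of laws satisfying Assumption~\ref{ass:T2}, there are weights $q$ with
\[
\KL(q\|p)\le\cB,\qquad \W_2^2\Big(\hat\pi,\sum_jq_j\pi_j\Big)\le2(\kappa+\sigma^2)\cB .
\]
\end{enumerate}
\end{corollary}

At the price of a slower rate, one can dispense with both the look-ahead and the random noise levels. It is enough to randomize the variance of the noise in \eqref{eq:ddpm}. Given an integer $N$, put
\[
\beta=\frac{2\log N}N,\qquad \theta=3\beta\sqrt N,\qquad s_k=\frac{(1+\beta)^k}{\sigma^2\sqrt N}.
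\]
Let $\zeta_0,\dots,\zeta_{N-1}$ be independent exponential variables with means $(1-\theta)\beta s_k$, independent of the Gaussians. Start from $y_0=s_0a_0+\sqrt{(1-\theta)s_0}\,g$, iterate
\begin{equation}\label{eq:grid}
z_k=y_k+\sqrt{\zeta_k}\,g_k,\qquad y_{k+1}=z_k+(s_{k+1}-s_k)\,\hat m(s_k,z_k),
\end{equation}
and output $y_N/s_N$. Let $G$ be the event that $(1-\theta)s_0+\zeta_0+\dots+\zeta_k\le s_k$ for all $k<N$. It can be checked before any query is made.

\begin{theorem}[DDPM on a fixed grid]\label{thm:grid}
There is a universal constant $c$ such that the following holds for $N\ge c$. Let $\Var(\pi)\le\sigma^2d$, and let $\hat m$ satisfy the growth condition of Assumption~\ref{ass:error}. Suppose that along \eqref{eq:grid},
\[
s_0|a_0-\bar x|^2+\sum_{k<N}(s_{k+1}-s_k)\,\E|\hat m(s_k,z_k)-m(s_k,z_k)|^2\le\eps^2 .
\]
Then $\PP(G)\ge1/2$. The law $\hat\pi$ of the output conditioned on $G$ satisfies \eqref{eq:allB} for some $\mu$, with $\cB$ replaced by
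\[
\cB'=c\Big(\frac{d\log^2N}{\sqrt N}+\eps^2\Big).
\]
Under Assumption~\ref{ass:T2} with $\sigma^2=\kappa$, it follows that $\W_2^2(\hat\pi,\pi)\le4\kappa\cB'$.
\end{theorem}

One might hope to measure the score error under the forward process instead. Without a further hypothesis, such as the Lipschitz bound on the learned score in \cite{ww}, this is impossible even for Gaussians. The proof adapts the masking idea of Xun and Price \cite{xp}.

\begin{proposition}\label{prop:forward}
Let $1/d\le\delta\le1$, and consider any randomized algorithm making at most $\delta^{3/2}\sqrt d/24$ denoiser queries. There are a target $\N(0,uI_d)$ with $u\in[1,2]$ and a denoiser $\hat m$ with
\[
\E_{(X,Y)\sim P_s}|\hat m(s,Y)-m(s,Y)|^2\le\frac{\delta d}{1+s}\qquad\text{for all }s>0,
\]
on which the $\W_2$ error of the algorithm is at least $\sqrt d/24-2$.
\end{proposition}

\begin{remark}[Scope]\label{rmk:scope}
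The $\tilde\Omega(\sqrt d)$ bound of \cite{xp} uses well-separated mixtures and scores that are accurate only under the forward process, so it does not conflict with our results. On Gaussian tail targets, the dependence on $\eta$ in \cite{ww} is better than ours. We do not claim that our exponent of $\eta$ is optimal. We also do not prove the corresponding theorem for \eqref{eq:ddpm} with deterministic noise variances.
\end{remark}

\subsection{Convergence for Bounded-Support Targets}\label{sec:bounded}

Assumption~\ref{ass:T2} fails for nontrivial discrete laws. For them, concentration of functions with bounded differences is enough.

\begin{theorem}\label{thm:bounded}
Let $\pi$ be supported on $[-1,1]^d$. Suppose that for all $L>0$, every $f$ that is $L$-Lipschitz for the $\ell_1$ norm satisfies
\begin{equation}\label{eq:T1}
\log\E_\pi e^{f-\E_\pi f}\le\tfrac12\kappa_1dL^2 .
\end{equation}
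Under Assumption~\ref{ass:error}, the standard schedule with $\sigma=1$ gives
\[
\frac{\W_2(\hat\pi,\pi)}{\sqrt d}\le\Big(\frac{2\cB}d\Big)^{1/2}+\Big(\frac{8\kappa_1\cB}d\Big)^{1/4}.
\]
\end{theorem}
With a sufficiently accurate score, $\tilde\cO((1+\kappa_1)/\eta^4)$ steps therefore give \eqref{eq:goal}. The constant $\kappa_1$ is independent of $d$ for contracting finite-state Markov chains \cite{marton} and for spin systems in the Dobrushin regime \cite{kulske}. By Hoeffding's lemma, every law on the cube satisfies \eqref{eq:T1} with $\kappa_1=d$. So the count is polynomial for all bounded targets, where that of \cite{ww} is exponential. This last fact can also be derived from known total variation bounds.

\subsection{Convergence in Bayesian Inverse Problems}\label{sec:bayes}

Let $X\sim\N(0,C)$ on $\R^d$, with $C\neq0$. We observe $O=F(X)+\xi$, where $F:\R^d\to\R^n$ is Lipschitz and $\xi\sim\N(0,\Sigma)$ is independent of $X$. The posterior $\pi_O$ can be multimodal, and it can be singular because we allow $\Sigma=0$. Given $O$, run \eqref{eq:scheme} with a learned denoiser for $\pi_O$, on the standard schedule with $\sigma^2=\|C\|$.

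\begin{theorem}\label{thm:bayes}
Suppose Assumption~\ref{ass:error} holds for $\pi_O$ with a squared error whose average over $O$ is at most $\eps^2$. Then
\[
\W_2^2\big(\Law(\hat X,O),\Law(X,O)\big)\le2\Big((2+\Lip(F)^2)\|C\|+\|\Sigma\|\Big)\cB .
\]
\end{theorem}
This compares joint laws, which is weaker than the bound for each observation in \cite{ww}. In exchange, $F$ need not be bounded or smooth. The constant is polynomial in the data and stays bounded as the noise vanishes, whereas that of \cite{ww} grows exponentially with the inverse noise level.

\appendix
\section*{Appendix}
Section~\ref{app:proofs} proves the results stated above. Section~\ref{app:inf} replaces the ambient dimension by a rate--distortion quantity and treats Hilbert spaces.

\section{Proofs of Theorems}\label{app:proofs}

We use three standard results.
\begin{itemize}
\item \emph{F\"ollmer's bound} \cite[Proposition 1]{lehec}. Let $B$ be a Brownian motion in some filtration and let $a$ be progressively measurable. Then $Y_t=B_t+\int_0^ta_u\,du$ satisfies $\KL(\Law Y_t\|\N(0,tI_d))\le\frac12\E\int_0^t|a_u|^2du$.
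\item \emph{The Donsker--Varadhan inequality.} $\E_\mu f\le\KL(\mu\|\nu)+\log\E_\nu e^f$.
\item \emph{The Bobkov--G\"otze theorem} \cite{bg}. For a given norm, $\W_1^2(\mu,\pi)\le2c\KL(\mu\|\pi)$ holds for all $\mu$ if and only if $\log\E_\pi e^{f-\E_\pi f}\le\frac c2\Lip(f)^2$ for all Lipschitz $f$.
\end{itemize}

\subsection{Preliminary estimates}\label{app:prelim}

We first check integrability. Let $f(x)=\frac s2|x-y/s|^2$, so that $\pi_{s,y}\propto e^{-f}\pi$. Then
\[
\E_{\pi_{s,y}}f+\KL(\pi_{s,y}\|\pi)=-\log\E_\pi e^{-f}\le\E_\pi f .
\]
Thus $\E_{\pi_{s,y}}f\le\E_\pi f$. Also $\ip y{\bar x}-\frac s2\E_\pi|x|^2\le\Phi(s,y)\le|y|^2/(2s)$. Hence $|m|^2$, $v$ and $|\Phi|$ are $\cO(1+|y|^2)$, locally uniformly in $s>0$.

By the growth condition on $\hat m$, a run of \eqref{eq:scheme} with $n$ updates satisfies
\[
\sup_t(|Y_t|+|a_t|)\le c^{n+1}\big(1+\sup_t|B_t|\big)
\]
for some finite $c$. Since $n$ is Poisson and independent of $B$, this supremum has moments of all orders. All expectations below are therefore finite, and the stochastic integrals are martingales. The same holds for the $N$ steps of \eqref{eq:grid}.

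The next lemma shows what the potential controls, whatever the drift.

\begin{lemma}\label{lem:meaning}
Let $B$ be a Brownian motion in a filtration $(\mathcal F_t)$. Let $a$ be progressively measurable and square integrable, and let $Y_t=B_t+\int_0^ta_u\,du$. Fix $t>0$, $w\ge0$ and $b\in L^2(\mathcal F_t)$, and put
\[
s=t+w,\qquad z=Y_t+wb,\qquad \cE=\frac12\E\int_0^t|a_u|^2du-\E\Psi(t,w,Y_t,b).
\]
Let $X$ have conditional law $\pi_{s,z}$ given $\mathcal F_t$, and let $K=\KL(\Law(X,Y_t)\|P_t)$. Then
\begin{gather}
K+\frac w2\E|X-b|^2\le\cE,\label{eq:meaning}\\
\E v(s,z)\le\E|X-z/s|^2\le\frac{2d+4\cE}s .\label{eq:variance}
\end{gather}
In particular $0\le\KL(\Law X\|\pi)\le K\le\cE$.
\end{lemma}

\begin{proof}
The law $P_t$ has density $e^{\ip yx-t|x|^2/2}$ with respect to $\pi\otimes\N(0,tI_d)$. The conditional law of $X$ given $Y_t$ is a conditional average of $\pi_{s,z}$. The chain rule and the convexity of relative entropy give
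\[
K\le\KL\big(\Law Y_t\|\N(0,tI_d)\big)+\E\KL(\pi_{s,z}\|\pi)-\E\Big[\ip{Y_t}X-\frac t2|X|^2\Big].
\]
By \eqref{eq:psi},
\[
\E\KL(\pi_{s,z}\|\pi)=\E\Big[\ip{Y_t}X-\frac t2|X|^2-\frac w2|X-b|^2\Big]-\E\Psi(t,w,Y_t,b).
\]
Together with F\"ollmer's bound, these two displays give \eqref{eq:meaning}.

Let $Z=(Y_t-tX)/\sqrt t$. Under $P_t$ this variable is standard Gaussian, so $\KL(\Law Z\|\N(0,I_d))\le K$. The Donsker--Varadhan inequality with $f=|\cdot|^2/4$ gives $\E|Z|^2\le4K+2d$. Now $z-sX=\sqrt tZ+w(b-X)$, and $t+w=s$. By Cauchy--Schwarz,
\[
|X-z/s|^2\le\frac{|Z|^2+w|X-b|^2}s .
\]
Taking expectations and using \eqref{eq:meaning} gives the second inequality of \eqref{eq:variance}. The first holds because $z$ is $\mathcal F_t$-measurable and $v(s,z)$ is the conditional variance of $X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}

Inequality \eqref{eq:lower} is Lemma~\ref{lem:meaning} with $w=\tau(t)$ and $b=a_t$. To prove \eqref{eq:upper}, let
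\[
H_t=\frac12\int_0^t|a_u|^2du-\Phi(s(t),z(t))+\frac{\tau(t)}2|a_t|^2,
\]
so that $\cE(t)=\E H_t$. Below, $a=a_{t-}$, and $m,\hat m,v$ are evaluated at $(s(t),z(t-))$.

\emph{Initial value.} By \eqref{eq:psi} and Jensen's inequality,
\[
H_0=-\log\int e^{-\frac{\tau(0)}2|x-a_0|^2}\pi(dx)\le\frac{\tau(0)}2\big(\Var(\pi)+|a_0-\bar x|^2\big).
\]

\emph{Between updates.} Here $ds=(1+\tau')\,dt$ and $dz=(1+\tau')a\,dt+dB$. By It\^o's formula and \eqref{eq:derivatives},
\[
d\Phi=\Big[(1+\tau')\Big(\ip ma-\frac12|m|^2-\frac12v\Big)+\frac12v\Big]dt+\ip m{dB}.
\]
The other two terms of $H$ contribute $\frac12(1+\tau')|a|^2dt$. Therefore
\begin{equation}\label{eq:flow}
dH=\Big[\frac{1+\tau'}2|m-a|^2+\frac{\tau'}2v\Big]dt-\ip m{dB}.
\end{equation}

\emph{At an update.} The query is made at $(s(t),z(t-))$. The drift changes from $a$ to $\hat m$, the point $z$ moves by $\tau(\hat m-a)$, and $s$ does not change. By \eqref{eq:jensen},
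\begin{equation}\label{eq:jump}
H_t-H_{t-}\le-\tau\ip m{\hat m-a}+\frac\tau2\big(|\hat m|^2-|a|^2\big)
=-\frac\tau2|m-a|^2+\frac\tau2|\hat m-m|^2 .
\end{equation}

\emph{Cancellation.} The process $|m-a|^2$ is predictable, and $\lambda\tau=1+\tau'$ by \eqref{eq:rate}. The compensation formula for the Poisson process gives
\[
\E\sum_{t_k\le t}\Big(\frac\tau2|m-a|^2\Big)(t_k)=\E\int_0^t\frac{1+\tau'}2|m-a|^2du .
\]
The first terms of \eqref{eq:flow} and \eqref{eq:jump} thus cancel in expectation. Adding the remaining terms to $H_0$ and using Assumption~\ref{ass:error} gives \eqref{eq:upper}. \qed

\subsection{Proofs of Theorems~\ref{thm:all} and~\ref{thm:w2} and Corollary~\ref{cor:mixture}}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
On the standard schedule, $\tau(0)=h/\sigma^2$ and $\tau'=h\one_{\{t>\sigma^{-2}\}}$. Insert \eqref{eq:variance} into \eqref{eq:upper} and use $s(u)\ge u$. For $\sigma^{-2}\le t\le T$,
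\[
\cE(t)\le\frac{h\Var(\pi)}{2\sigma^2}+\frac{\eps^2}2+h\int_{\sigma^{-2}}^t\frac{d+2\cE(u)}u\,du .
\]
We have $\int_{\sigma^{-2}}^Tdu/u=\log(1/h)$ and $2h\log(1/h)\le1$. Gr\"onwall's lemma gives
\[
\cE(T)\le e\Big(\frac{h\Var(\pi)}{2\sigma^2}+hd\log\frac1h+\frac{\eps^2}2\Big).
\]
Since $\tau(T)=\sigma^{-2}$ and $e<4$, inequality \eqref{eq:lower} yields \eqref{eq:all}. Then \eqref{eq:allB} follows from $\ell=1+\log(1/h)$.
\end{proof}

We will use the following consequence of Cauchy--Schwarz several times. For $K,D\ge0$,
\begin{equation}\label{eq:cs}
\big(\sqrt{2\kappa K}+D\big)^2\le2(\kappa+\sigma^2)\Big(K+\frac{D^2}{2\sigma^2}\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
Since $\W_1\le\W_2$, the Bobkov--G\"otze theorem shows that each coordinate has variance at most $\kappa$ under $\pi$. Thus $\Var(\pi)\le\kappa d$, and \eqref{eq:allB} applies. Assumption~\ref{ass:T2} gives
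\[
\W_2(\hat\pi,\pi)\le\sqrt{2\kappa\KL(\mu\|\pi)}+\W_2(\hat\pi,\mu).
\]
Now use \eqref{eq:cs} with $\sigma^2=\kappa$, and then \eqref{eq:N}. For the last claim, choose $h$ with $32h\ell=\eta^2$.
\end{proof}

\begin{remark}[Deterministic budget]\label{rmk:clock}
The Poisson times are independent of $B$, so Lemma~\ref{lem:meaning} also applies conditionally on them. In particular, the conditional expectation of $H_T$ is nonnegative. Let $A$ be the event that at most $2N$ queries are made. It depends only on these times, and $\PP(A)\ge1/2$. Hence $\E[H_T\mid A]\le2\cE(T)$. By convexity of relative entropy, the sampler with its times conditioned on $A$ satisfies \eqref{eq:all} with twice the right-hand side. Here $\eps$ still refers to the unconditioned run.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
(i) The Donsker--Varadhan inequality with $f=cd\,\one_{S^c}$ gives $\mu(S^c)\le(\cB+\log2)/(cd)$. Markov's inequality and \eqref{eq:all} give $\PP(|\hat X-\tilde X_T|>r\sigma\sqrt d)\le2\cB/(r^2d)$.

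(ii) Let $f=d\mu/d\pi$ and $q_j=p_j\E_{\pi_j}f$. When $q_j>0$, let $\mu_j=f\pi_j/\E_{\pi_j}f$. Then $\mu=\sum_jq_j\mu_j$ and
\[
\KL(\mu\|\pi)=\KL(q\|p)+\sum_jq_j\KL(\mu_j\|\pi_j).
\]
This proves the first bound. Coupling the components separately gives $\W_2^2(\mu,\sum_jq_j\pi_j)\le2\kappa\KL(\mu\|\pi)$. The second bound follows from \eqref{eq:allB} and \eqref{eq:cs}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

Take $N$ so large that $\beta\le1$, $\theta<1$ and $2\theta\beta N=24\log^2N/\sqrt N\le1$. In this proof, put
\[
\tau_k=s_{k+1}-s_k=\beta s_k,\qquad t_0=(1-\theta)s_0,\qquad t_{k+1}=t_k+\zeta_k .
\]
Let $G_k=\{t_{j+1}\le s_j\text{ for all }j<k\}$, so that $G=G_N$.

\emph{Step 1: the probability of $G$.} We have $\E t_{k+1}=(1-\theta)s_{k+1}$, so
\[
s_k-\E t_{k+1}\ge(\theta-\beta)s_k\ge\theta s_k/2 .
\]
The H\'ajek--R\'enyi inequality states that, for independent centered $\xi_j$ and positive nondecreasing $c_j$,
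\[
\PP\Big(\exists k:\Big|\sum_{j\le k}\xi_j\Big|\ge c_k\Big)\le\sum_j\frac{\E\xi_j^2}{c_j^2}.
\]
With $\xi_j=\zeta_j-\E\zeta_j$ and $c_j=\theta s_j/2$, it gives $\PP(G^c)\le4N\beta^2/\theta^2=4/9$.

\emph{Step 2: a continuous embedding.} Let $B$ be a Brownian motion independent of the $\zeta_k$. Realize the initial noise as $B_{t_0}$, and $\sqrt{\zeta_k}g_k$ as $B_{t_{k+1}}-B_{t_k}$. For $t<t_0$, set $s(t)=s_0$ and $z(t)=s_0a_0+B_t$. For $t_k\le t<t_{k+1}$, set
\[
s(t)=s_k,\qquad z(t)=y_k+B_t-B_{t_k},
\]
and at $t_N$ set $(s,z)=(s_N,y_N)$. We follow the process only while $w(t)=s(t)-t$ is nonnegative. On $G_k$ this holds up to time $t_k$.

Define a drift $a$ that starts at $a_0$ and changes only at $t_1,t_2,\dots$. At time $t_{k+1}$ it becomes
\[
a'=\frac{wa+\tau_k\hat m}{w+\tau_k},
\]
where $w$ and $a$ are the values just before the jump and $\hat m=\hat m(s_k,z_k)$. Both $z$ and $wa$ then jump by $\tau_k\hat m$. So $Y=z-wa$ is continuous, and $Y_t=B_t+\int_0^ta_u\,du$. Put
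\[
H_t=\frac12\int_0^t|a_u|^2du-\Phi(s(t),z(t))+\frac{w(t)}2|a_t|^2 .
\]
Conditionally on all the $\zeta_j$, the function $w$ is deterministic and $a$ is adapted to $B$. Lemma~\ref{lem:meaning} therefore applies conditionally, at any time determined by the $\zeta_j$ and on either side of a jump. In particular, the conditional expectation of $H$ is nonnegative at such times.

\emph{Step 3: the evolution of $H$.} Between jumps, $s$ is constant, $dz=dB$ and $dw=-dt$. Hence
\begin{equation}\label{eq:flow2}
dH=-\tfrac12v\,dt-\ip m{dB}.
\end{equation}
At the jump at $t_{k+1}$, convexity gives $(w+\tau_k)|a'|^2\le w|a|^2+\tau_k|\hat m|^2$. With $m$ and $v$ evaluated at $(s_k,z_k)$, inequality \eqref{eq:jensen} gives
\[
\Phi(s_{k+1},y_{k+1})-\Phi(s_k,z_k)\ge\frac{\tau_k}2\big(|\hat m|^2-|\hat m-m|^2-v\big).
\]
Therefore
\begin{equation}\label{eq:jump2}
H_{t_{k+1}}-H_{t_{k+1}-}\le\frac{\tau_k}2\big(v+|\hat m-m|^2\big).
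\end{equation}

\emph{Step 4: the recursion.} Define
\[
\cE_k=\E[H_{t_k}\one_{G_k}],\qquad \cE_{k+1}^-=\E[H_{t_{k+1}-}\one_{G_{k+1}}],\qquad V_k=\E[v(s_k,z_k)\one_{G_{k+1}}],
\]
and $e_k^2=\E|\hat m(s_k,z_k)-m(s_k,z_k)|^2$. If $\zeta$ is exponential and $f$ is an independent nonnegative process, then $\E\int_0^\zeta f(u)\,du=\E\zeta\cdot\E f(\zeta)$. Apply this to $\zeta_k$ and
\[
f(u)=\one_{G_k}\one_{\{t_k+u\le s_k\}}\,v(s_k,\,y_k+B_{t_k+u}-B_{t_k}).
\]
Then \eqref{eq:flow2} gives
\[
\E\big[H_{(t_{k+1}\wedge s_k)-}\one_{G_k}\big]=\cE_k-\tfrac12(1-\theta)\tau_kV_k .
\]
By Step 2, the event $G_k\setminus G_{k+1}$ contributes a nonnegative amount to the left side. So
\[
\cE_{k+1}^-\le\cE_k-\tfrac12(1-\theta)\tau_kV_k\le\cE_k .
\]
Averaging the conditional form of \eqref{eq:variance} over $G_{k+1}$ gives
\[
s_kV_k\le2d+4\cE_{k+1}^-\le2d+4\cE_k .
\]
Combining the last two displays with \eqref{eq:jump2},
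\[
\cE_{k+1}\le\cE_k+\frac{\theta\tau_k}2V_k+\frac{\tau_k}2e_k^2
\le(1+2\theta\beta)\cE_k+\theta\beta d+\frac{\tau_k}2e_k^2 .
\]
By \eqref{eq:flow2} and Jensen's inequality, $\cE_0\le H_0\le\frac{s_0}2(\Var(\pi)+|a_0-\bar x|^2)$. Since $2\theta\beta N\le1$, we obtain
\[
\cE_N\le e\Big(\frac d{2\sqrt N}+\frac{12d\log^2N}{\sqrt N}+\frac{\eps^2}2\Big).
\]

\emph{Step 5: conclusion.} Let $\mu$ be the law, given $G$, of a draw from $\pi_{s_N,y_N}$. Apply Lemma~\ref{lem:meaning} conditionally on the $\zeta_j$ and average over $G$. Since $\E[H_{t_N}\mid G]\le2\cE_N$ and relative entropy is convex,
\[
\KL(\mu\|\pi)\le2\cE_N,\qquad \W_2^2(\hat\pi,\mu)\le\frac{2d+8\cE_N}{s_N}.
\]
Finally, $(1+\beta)^N\ge e^{\beta N/2}=N$, so $s_N\ge\sqrt N/\sigma^2$. This gives \eqref{eq:allB} with $\cB'$. The last claim follows as in the proof of Theorem~\ref{thm:w2}. \qed

\subsection{Proof of Proposition~\ref{prop:forward}}

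The denoiser of $\N(0,uI_d)$ is $m_u(s,y)=uy/(1+su)$. Put
\[
\chi=\frac{|y|^2}{d\,s(1+su)},\qquad \omega=(\delta d)^{-1/2}\le1 .
\]
Call a query \emph{informative} if $s\ge\delta$ and $|\chi-1|\le\omega$. Let $\hat m=m_u$ on informative queries, and $\hat m=m_1$ on the others. For $u\in[1,2]$,
\[
(1+s)|m_u-m_1|^2=\frac{(u-1)^2\,s\,d\,\chi}{(1+su)(1+s)}\le\frac s{(1+s)^2}\,d\chi .
\]
Under $P_s$, the variable $\chi$ has mean $1$ and variance $2/d$. This proves the accuracy bound for $s<\delta$. For $s\ge\delta$, use $s/(1+s)^2\le1/4$ and
\[
\E\big[\chi\one_{\{|\chi-1|>\omega\}}\big]\le\frac2{\omega^2}\,\E(\chi-1)^2=4\delta .
\]

Now draw $u$ uniformly from $[1,2]$. If a fixed query is informative for both $u$ and $u'$, then $s|u-u'|\le2\omega(1+2s)$, so $|u-u'|\le6\omega/\delta$. Run the algorithm with the same random seed against $m_1$, and call its output $\hat X_0$. This run is independent of $u$. By a union bound, with probability at least $3/4$ none of its queries is informative. In that case the actual output $\hat X$ equals $\hat X_0$.

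The density of $\sqrt u$ is at most $2\sqrt2$, so $\big||\hat X_0|-\sqrt{ud}\big|\le\sqrt d/12$ has probability below $1/2$. Hence
\[
\E\big(|\hat X|-\sqrt{ud}\big)^2\ge\frac14\cdot\frac d{144},
\]
and this bound holds for some fixed $u$. For $X\sim\N(0,uI_d)$,
\[
\E\big(|X|-\sqrt{ud}\big)^2\le\frac{\E(|X|^2-ud)^2}{ud}=2u\le4 .
\]
Since the norm is $1$-Lipschitz, the triangle inequality finishes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:bounded} and~\ref{thm:bayes}}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
We have $\Var(\pi)\le d$. Take $\mu$ from \eqref{eq:allB}. It is supported on the cube, and $\W_2(\hat\pi,\mu)\le\sqrt{2\cB}$. By \eqref{eq:T1} and the Bobkov--G\"otze theorem, the $\ell_1$ transport cost from $\mu$ to $\pi$ is at most $\sqrt{2\kappa_1d\cB}$. On the cube, $|x-x'|^2\le2|x-x'|_1$. Thus $\W_2^2(\mu,\pi)\le\sqrt{8\kappa_1d\cB}$, and the triangle inequality gives the claim.
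\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
The law of $(X,O)$ is the image of a standard Gaussian under the map
\[
(g,g')\mapsto\big(C^{1/2}g,\;F(C^{1/2}g)+\Sigma^{1/2}g'\big).
\]
Its squared Lipschitz constant is at most $\kappa=(1+\Lip(F)^2)\|C\|+\|\Sigma\|$. So $\Law(X,O)$ satisfies Assumption~\ref{ass:T2} with this $\kappa$.

Apply \eqref{eq:all} to $\pi_O$ and average over $O$. We have $\E\Var(\pi_O)\le\Tr C\le\sigma^2d$. The chain rule gives
\[
\KL\big(\Law(\tilde X_T,O)\,\big\|\,\Law(X,O)\big)+\frac1{2\sigma^2}\E|\hat X-\tilde X_T|^2\le\cB .
\]
The claim follows from the triangle inequality through $\Law(\tilde X_T,O)$ and \eqref{eq:cs}.
\end{proof}

\section{Intrinsic Dimension and Infinite Dimension}\label{app:inf}

\subsection{Statement of the bounds}

The dimension entered only through \eqref{eq:variance}. It can be replaced by the Lagrangian form of Shannon's rate--distortion function,
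\[
\cR_\pi(\vartheta)=\inf\big\{\E|X-U|^2+\vartheta\,I(X;U)\big\}.
\]
The infimum runs over pairs $(X,U)$ of random vectors with $X\sim\pi$.

\begin{theorem}\label{thm:rd}
Under the hypotheses of Theorem~\ref{thm:w2}, the same sampler satisfies
\[
\W_2^2(\hat\pi,\pi)\le12e^5\big(\cR_\pi(\kappa h\ell)+\kappa\eps^2\big).
\]
\end{theorem}

\begin{corollary}\label{cor:inf}
Let $\vartheta=\kappa h\ell\le2\kappa\log^2(eN)/N$. Suppose Assumption~\ref{ass:error} holds and $\sigma^2=\kappa$. There is a universal constant $c$ with the following properties.
\begin{enumerate}
\item[(i)] If $\pi$ is the image of $\N(0,I_k)$ under a $\sqrt\kappa$-Lipschitz map into $\R^d$, then
\[
\W_2^2(\hat\pi,\pi)\le c\,\kappa\Big(\frac{k\log^3N}N+\eps^2\Big).
\]
\item[(ii)] Let $\pi$ be a law on a separable Hilbert space that has a finite second moment and satisfies Assumption~\ref{ass:T2}. Let $\lambda_i$ be the eigenvalues of its covariance. For a finite-rank orthogonal projection $\Pi$, run the sampler for $\Pi_\#\pi$. Then
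\[
\W_2^2(\hat\pi,\pi)\le c\Big(\sum_i\vartheta\log\Big(1+\frac{\lambda_i}\vartheta\Big)+\kappa\eps^2+\E_\pi|x-\Pi x|^2\Big).
\]
\end{enumerate}
\end{corollary}
The series in (ii) does not depend on $\Pi$. It tends to zero as $N\to\infty$ by dominated convergence, since $\sum_i\lambda_i<\infty$. The number of steps for a given accuracy therefore stays bounded as the resolution is refined. In contrast to \cite{ww}, the noise here is white on the range of $\Pi$, and the decay comes from the target.

\subsection{Proofs}

\begin{lemma}\label{lem:rd}
In the setting of Lemma~\ref{lem:meaning}, let $U$ be drawn from $X$ through a Markov kernel, with $\E|X-U|^2\le\rho^2$ and $I(X;U)\le J$. Then
\[
\E v(s,z)\le2\rho^2+\frac{4(K+J)}t .
\]
\end{lemma}

\begin{proof}
Let $(X',U')$ be a conditionally independent copy of $(X,U)$ given $\mathcal F_t$. Put
\[
D=X-X',\qquad V=U-U',\qquad Z=\frac{Y_t-tX}{\sqrt t},\qquad Z'=\frac{Y_t-tX'}{\sqrt t}.
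\]
Then $\E|D|^2=2\E v(s,z)$, $\E|D-V|^2\le4\rho^2$ and $D=(Z'-Z)/\sqrt t$. Exchanging the two copies shows that $\E\ip{Z'}V=-\E\ip ZV$. With $W=-\sqrt t\,V/2$, we get
\begin{equation}\label{eq:rd}
2\E v(s,z)=\E|D-V|^2+2\E\ip DV-\E|V|^2\le4\rho^2+\frac8t\,\E\Big[\ip ZW-\frac12|W|^2\Big].
\end{equation}
Let $\gamma=\N(0,I_d)$. Apply the Donsker--Varadhan inequality conditionally on $(X,U,U')$. The last expectation in \eqref{eq:rd} is then at most
\[
\E\KL\big(\Law(Z\mid X,U,U')\|\gamma\big)=\E\KL\big(\Law(Z\mid X)\|\gamma\big)+I(Z;U,U'\mid X).
\]
Under $P_t$ the pair $(X,Z)$ has law $\pi\otimes\gamma$, so the first term is at most $K$. Given $X$, the variable $U$ is independent of $(Z,U')$. Given $X'$, the variable $U'$ is independent of $(X,Z)$. Therefore
\[
I(Z;U,U'\mid X)=I(Z;U'\mid X)\le I(X,Z;U')\le I(X';U')\le J .
\]
Substituting into \eqref{eq:rd} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rd}]
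Fix a pair $(X^0,U)$ with $X^0\sim\pi$ for which $r^2=\E|X^0-U|^2$ and $J=I(X^0;U)$ are finite. Assumption~\ref{ass:T2} gives
\[
|\E[X^0\mid U]-\bar x|^2\le2\kappa\KL\big(\Law(X^0\mid U)\|\pi\big).
\]
By the law of total variance, $\Var(\pi)\le r^2+2\kappa J$.

For each $t$, inequality \eqref{eq:lower} and Assumption~\ref{ass:T2} provide a coupling with $\E|\tilde X_t-X^0|^2\le2\kappa\cE(t)$. Form the Markov chain $\tilde X_t\to X^0\to U$. Then $I(\tilde X_t;U)\le J$ and $\E|\tilde X_t-U|^2\le2r^2+4\kappa\cE(t)$. Lemma~\ref{lem:rd} and \eqref{eq:upper} give, for $1/\kappa\le t\le T=1/(\kappa h)$,
\[
\cE(t)\le\frac h{2\kappa}(r^2+2\kappa J)+\frac{\eps^2}2+h\int_{1/\kappa}^t\Big[2r^2+\frac{2J}u+\Big(4\kappa+\frac2u\Big)\cE(u)\Big]du .
\]
The coefficient of $\cE$ has integral at most $4+2h\log(1/h)\le5$. Gr\"onwall's lemma yields
\[
\kappa\,\cE(T)\le3e^5\big(r^2+\kappa h\ell J+\kappa\eps^2\big).
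\]
By \eqref{eq:lower} and \eqref{eq:cs}, $\W_2^2(\hat\pi,\pi)\le4\kappa\cE(T)$. Taking the infimum over $(X^0,U)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
Let $X\sim\nu$ be finite-dimensional, with covariance eigenvalues $\lambda_i$. Take $U$ to be the best affine estimate of $X$ from $X+\sqrt\vartheta\,g$. Then $\E|X-U|^2=\sum_i\vartheta\lambda_i/(\vartheta+\lambda_i)$. Since Gaussians maximize entropy at a given covariance, $I(X;U)\le\frac12\sum_i\log(1+\lambda_i/\vartheta)$. Using $x/(1+x)\le\log(1+x)$, we obtain
\begin{equation}\label{eq:logdet}
\cR_\nu(\vartheta)\le\frac32\sum_i\vartheta\log\Big(1+\frac{\lambda_i}\vartheta\Big).
\end{equation}

(i) Apply the Lipschitz map to both members of a pair for $\N(0,I_k)$. By data processing and \eqref{eq:logdet},
\[
\cR_\pi(\kappa h\ell)\le\kappa\,\cR_{\N(0,I_k)}(h\ell)\le\frac32\,\kappa\,k\,h\ell\log\Big(1+\frac1{h\ell}\Big).
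\]
Conclude by Theorem~\ref{thm:rd}, \eqref{eq:N} and $1/h\le N$.

(ii) The law $\Pi_\#\pi$ satisfies Assumption~\ref{ass:T2} with the same constant. By the min--max principle, its ordered covariance eigenvalues are at most those of $\pi$. Apply Theorem~\ref{thm:rd} and \eqref{eq:logdet} to $\Pi_\#\pi$, and use $\W_2^2(\Pi_\#\pi,\pi)\le\E_\pi|x-\Pi x|^2$.
\end{proof}

\end{document}
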